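# On the Number of EM-ML Iterations Needed to Resolve a Small Object

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the EM-ML (Richardson–Lucy) algorithm, run without a pixel grid, reconstructs an object of size $\varepsilon\to0$ on a zero background. The system response is assumed to be smooth, strictly positive and nondegenerate; Gaussian blur on a bounded detector is an example. The data are exact, or accurate to a stated order. For an object with a density, we find the limit of the magnified $k$th iterate on each of the time scales $k\asymp\varepsilon^{-4},\varepsilon^{-8},\varepsilon^{-12},\ldots$ Between consecutive scales the limit is a maximum entropy closure of the moments of the object, independent of the system and of the initial estimate. We also prove that $r$ collinear point sources are resolved iff $k\varepsilon^{4r}\to\infty$. In one dimension we find the exact constant at which the image of two equal sources splits.

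**Keywords:** positron emission tomography, expectation-maximization, super-resolution, maximum entropy

## I. EM-ML Iteration Scheme for Small Objects

We consider the EM-ML algorithm [2, 3, 4] on a compact convex set $X\subset\mathbb R^m$ with $0$ in its interior. The detector space $Y$ is a compact metric space with a finite measure $dy$, for instance a finite set of tubes. An emission at $x$ is recorded at $y$ with probability density $p(x,y)$. Throughout, $p$ is strictly positive and smooth in $x$ on a neighborhood of $X$, with $p$ and all its $x$-derivatives jointly continuous. The initial estimate $\lambda^0$ is any smooth, strictly positive probability density on $X$.

We measure data relative to the response to a point source at $0$. Put

$$\pi(dy)=p(0,y)\,dy,\qquad P(x)=\frac{p(x,\cdot)}{p(0,\cdot)},\qquad \mu^*=\int P\,d\mu ,$$

and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$. The normalized counts $n$ form a probability density with respect to $\pi$. The algorithm and its residual are

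$$\lambda^{k+1}=(\lambda^k)^+,\qquad \mu^+(x)=\mu(x)\,\langle n/\mu^*,P(x)\rangle,\qquad D_k=\mathcal D(n,\lambda^{*k}),\tag{1}$$

where $\lambda^{*k}=(\lambda^k)^*$ and $\mathcal D$ is the Kullback discrimination.

For even $q$ we use the following nondegeneracy condition on the backprojections $\langle W,P\rangle$.

**(A$_q$)** For every polynomial $R$ of degree at most $q$ there are $W\in L^2(\pi)$ and $C$ such that $0\le\langle W,P(x)\rangle-R(x)\le C|x|^{q+1}$ on $X$.

This holds whenever backprojections are dense in $C^{q+2}(X)$. In that case they realize every jet of order $q+1$ at $0$. We can therefore approximate $R+|x|^{q+2}$ by a backprojection with the same jet, and Taylor's formula makes the error at most $|x|^{q+2}$.

Density holds for Gaussian blur observed on a ball, since the $y$-derivatives of $p$ at an interior point $y_0$ span $p(\cdot,y_0)$ times the polynomials. It holds for planar PET with Gaussian tube profiles by the same argument in each direction, since ridge polynomials span all polynomials. Only the finitely many $R=\pm x^\alpha$ need checking, so every sufficiently fine binning of these systems also satisfies (A$_q$).

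Gregor, Olesen and Thomason [1] showed that $D_k=o(k^{-1})$ on a fixed pixel grid when the data can be fitted exactly. We ask what image is present when the residual behaves this way, and how large $k$ must be before given details appear. Take exact data from an object that has a compactly supported density with mean $0$ and is shrunk by a factor $\varepsilon\to0$. Under (A$_q$), with $q$ any even number, we prove the following.

| Iterations | Limit of the magnified image | Limit of $kD_k$ |
|---|---|---|
| $1\ll k\ll\varepsilon^{-4}$ | Gaussian, at scale $k^{-1/4}$ (Corollary 1) | $m/8$ |
| $k\sim\tau\varepsilon^{-2q}$ | exponential of a polynomial of degree $\le q$, given by a gradient flow (Theorem 1) | given by the flow, for almost every $\tau$ |
| $\varepsilon^{-2q}\ll k\ll\varepsilon^{-2q-4}$ | maximum entropy closure of the moments of degree $\le q$ (Theorem 2) | $0$ |

The $o(k^{-1})$ behavior thus recurs on a sequence of plateaus, on each of which the limiting image depends on finitely many moments only. Theorem 3 shows, under (A$_{2r}$), that $r$ collinear point sources are resolved iff $k\varepsilon^{4r}\to\infty$. None of these thresholds has a logarithmic factor. We do not treat warm backgrounds, responses with zeros, or arbitrary configurations of points.

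Object-dependent convergence of resolution has been observed experimentally [5]. For gridless reconstruction, Pouchol and Verdier [6] studied cluster points of EM-ML and their sparsity. Chizat [7] proved $O(k^{-1}\log k)$ objective bounds for multiplicative gradient methods on measures.

Moment matching underlies the statistical limits of super-resolution, including Lucy's eighth-power law for the photon count of a double source [8]; see also [9]. Denoyelle, Duval and Peyré [10] and Poon and Peyré [11] analyzed clustered spikes for the minimizer of a sparsity-penalized problem. The cone $\mathcal C$ below is modeled on their certificates with vanishing derivatives. A maximum entropy limit is known for the related SMART iteration [12], whose logarithmic increments are backprojections. Those of EM-ML are not. We know of no earlier proof of the iteration thresholds or limit shapes obtained here.

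## II. Scaling Limit

Collinear sources require different magnifications in different directions. Fix positive integers $a_1,\ldots,a_m,q$ such that each $q/a_i$ is an even integer. The *isotropic* case is $a_i\equiv1$. Define

$$[\alpha]=\sum_i a_i\alpha_i,\qquad \delta_\varepsilon\xi=(\varepsilon^{a_i}\xi_i)_i,\qquad \rho(\xi)=\sum_i\xi_i^{q/a_i},\qquad T=\varepsilon^{-2q},\qquad \Lambda=\log\frac1\varepsilon .$$

A polynomial is a *form* if all its monomials $\xi^\alpha$ have $[\alpha]=q$. It is *of lower order* if they all have $[\alpha]<q$. Note that $|\xi^\alpha|\le\rho(\xi)^{[\alpha]/q}$, and that $|x|\le C\rho(x)^{1/q}$ on $X$. With $P_\alpha=\partial^\alpha P(0)/\alpha!$, Taylor's formula gives

$$\Big\|P(x)-\sum_{[\alpha]\le q}x^\alpha P_\alpha\Big\|_\infty\le C\rho(x)^{1+1/q}.\tag{2}$$

Write $\mu_\varepsilon$ for the image of a measure $\mu$ under $\delta_\varepsilon$. The magnified iterate $f^k$ is the density with $(f^k)_\varepsilon=\lambda^k$. The object is $\sigma_\varepsilon$, where $\sigma$ is a fixed compactly supported probability measure with moments $m_\alpha$. All limits are along a sequence $\varepsilon\to0$, along which $n$ and $k$ may vary. In this section we assume (A$_q$) and the following two conditions.

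**(B$_q$)** No nonzero, nonnegative polynomial of lower order vanishes on the support of $\sigma$.

**(C$_q$)** $\|n-\sigma_\varepsilon^*\|_\infty=o(\varepsilon^q)$.

Condition (B$_q$) holds for every $q$ if $\sigma$ has a density. The functions $n$, $\mu^*$ and $\mu^+/\mu$ all lie between positive constants, so $\mathcal D(n,\mu^*)\asymp\|\mu^*-n\|^2$.

Let $\mathcal F$ be the set of bounded, compactly supported probability densities on $\mathbb R^m$. Let $\mathcal M\subset\mathcal F$ consist of those with the same lower-order moments as $\sigma$, and put $\mathcal H(f)=-\int f\log f$. For a form $b$ define

$$\varphi(b)=\inf\Big\{\int U\,d\sigma\ :\ U-b\text{ is a polynomial of lower order},\ \int e^{-U}d\xi=1\Big\},$$

with $\inf\emptyset=\infty$. The first proposition is a version of classical maximum entropy duality (cf. [13, 14]).

**Proposition 1** *The vector $(m_\alpha)_{0<[\alpha]<q}$ is interior to the set of the corresponding moment vectors of $\mathcal F$, and*

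$$\varphi(b)=\sup_{f\in\mathcal M}\Big\{\mathcal H(f)-\int b\,d(f-\sigma)\Big\}.\tag{3}$$

*If $\varphi(b)<\infty$, the infimum is attained at a unique $U_b$, and for $f\in\mathcal M$*

$$\mathcal D(f,e^{-U_b})=\varphi(b)-\mathcal H(f)+\int b\,d(f-\sigma).\tag{4}$$

**Proof:** If the vector were not interior, a separating hyperplane would give a nonconstant lower-order $R$ with $\int Rf\ge\int R\,d\sigma$ for all $f\in\mathcal F$. Then $R-\int R\,d\sigma$ would violate (B$_q$).

For every admissible $U$ and $f\in\mathcal M$,

$$0\le\mathcal D(f,e^{-U})=\int U\,d\sigma-\mathcal H(f)+\int b\,d(f-\sigma).$$

This gives "$\ge$" in (3). Suppose the supremum is finite. The supremum of $\mathcal H(f)-\int bf$ over those $f\in\mathcal F$ with prescribed lower-order moments is a concave function of these moments. At the interior point $(m_\alpha)$ it has a finite value $S$, and hence a supergradient $(\gamma_\alpha)$.

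With $U_0=b+\sum\gamma_\alpha(\xi^\alpha-m_\alpha)$ we get $\mathcal H(f)-\int U_0f\le S$ for all $f\in\mathcal F$. Taking $f\propto e^{-U_0}$ on large balls yields $\log\int e^{-U_0}\le S$. Thus $U=U_0+\log\int e^{-U_0}$ is admissible and $\int U\,d\sigma\le S+\int b\,d\sigma$. This proves (3), attainment and (4). By (4) and Pinsker's inequality, a maximizing sequence in (3) converges in $L^1$ to $e^{-U}$ for every minimizer $U$, so the minimizer is unique. $\square$

The next inequality is due to Csiszár and Tusnády [15]. It extends Proposition 3 of [1] to comparison images that do not fit the data exactly.

**Proposition 2** *The sequence $D_k$ is nonincreasing. For every bounded probability density $\mu$ on $X$ and $l\le k$,*

$$\mathcal D(\mu^+,\lambda^k)+\sum_{j=l}^{k-1}D_j\le\mathcal D(\mu^+,\lambda^l)+(k-l)\,\mathcal D(n,\mu^*).\tag{5}$$

**Proof:** Monotonicity is the ascent property of EM. Jensen's inequality in $y$ gives

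$$\log\frac{\langle n/\lambda^{*j},P(x)\rangle}{\langle n/\mu^*,P(x)\rangle}\ge\frac{\langle (n/\mu^*)\log(\mu^*/\lambda^{*j}),P(x)\rangle}{\langle n/\mu^*,P(x)\rangle}.$$

Integrating against $\mu^+$ we get

$$\mathcal D(\mu^+,\lambda^j)-\mathcal D(\mu^+,\lambda^{j+1})\ge\mathcal D(\mu^+,\mu)+D_j-\mathcal D(n,\mu^*).$$

Now sum over $j$. $\square$

We apply (5) with $\mu=f_\varepsilon$ for $f\in\mathcal M$. By (2) and (C$_q$), uniformly on $Y$,

$$\varepsilon^{-q}(f_\varepsilon^*-n)\to Z(f):=\sum_{[\alpha]=q}P_\alpha\int\xi^\alpha\,d(f-\sigma).\tag{6}$$

In particular $f_\varepsilon^+/f_\varepsilon\to1$ uniformly, and $\limsup T\,\mathcal D(n,f_\varepsilon^*)\le C\|Z(f)\|^2$.

To describe the limit, define

$$\mathcal C=\{W\in L^2(\pi):\ \langle W,P\rangle\ge0\text{ on }X,\ \ \langle W,P_\alpha\rangle=0\text{ for }[\alpha]<q\},\qquad b_W=\sum_{[\alpha]=q}\langle W,P_\alpha\rangle\,\xi^\alpha .$$

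Let $\Phi(W)=\varphi(b_W)$ on the closed convex cone $\mathcal C$, and $\Phi=\infty$ elsewhere. By (3), $\Phi$ is convex and lower semicontinuous.

By (A$_q$), every nonnegative form equals $b_W$ for some $W\in\mathcal C$. Let $W^0\in\mathcal C$ be the vector that (A$_q$) supplies for $R=\rho$. Then $\Phi(\theta W^0)<\infty$ for all $\theta>0$. Hence [16] there is a unique continuous curve $W(t)$, $t\ge0$, locally Lipschitz for $t>0$, such that

$$W(0)=0,\qquad -\dot W(t)\in\partial\Phi(W(t))\quad\text{for almost every }t.\tag{7}$$

We compare this curve with the accumulated residuals. Put

$$z_k=\lambda^{*k}-n,\qquad u_k=\frac{z_k}{\lambda^{*k}},\qquad w_k=\sum_{j<k}u_j,\qquad W_k=\varepsilon^qw_k .$$

In Propositions 3 and 4 we fix $\tau>0$ and take $k\le K=\lceil\tau T\rceil$. Constants may depend on $\tau$.

**Proposition 3** *We have*

$$\sum_{j\le K}D_j\le C\Lambda,\qquad\|w_k\|^2\le Ck\Lambda,\qquad\int\rho\,d\lambda^k\le C(\|z_k\|+\varepsilon^q)\le C\sqrt{\frac{\Lambda}{k+1}}.\tag{8}$$

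*There are numbers $c_k$ and functions $e_k$ on $X$ such that*

$$-\log f^k(\xi)=c_k+\langle w_k,P(\delta_\varepsilon\xi)-n\rangle+e_k(\delta_\varepsilon\xi),\tag{9}$$

*where $e_k(0)=0$ and each derivative of $e_k$ is $O(\Lambda)$. For every $t>0$, uniformly for $k\ge tT$,*

$$c_k-c_{k+1}=(2+o(1))\,D_k.\tag{10}$$

**Proof:** The first bound in (8) is (5) with $l=0$ and $\mu=f_\varepsilon$ for a fixed $f\in\mathcal M$. The second follows by Cauchy–Schwarz. For the third, use $\int\rho\,d\lambda^k\le\langle W^0,z_k+n\rangle$ and $D_k\le C\Lambda/(k+1)$. It follows that

$$s_k:=\int|x|\,d\lambda^k\le C\Big(\frac\Lambda{k+1}\Big)^{1/(2q)},\qquad\|\lambda^{*k}-1\|_\infty\le Cs_k.\tag{11}$$

Write $\lambda^{j+1}=\lambda^j(1+h_j)$ with $h_j=-\langle u_j,P\rangle$, and let $\phi(s)=s-\log(1+s)$. Then

$$-\log\lambda^k=\langle w_k,P\rangle+E_k,\qquad E_k=-\log\lambda^0+\sum_{j<k}\phi(h_j).\tag{12}$$

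Since $\phi(0)=\phi'(0)=0$ and $1+h_j$ is bounded away from $0$, the function $\phi(h_j)$ and each of its derivatives are $O(D_j)$. Thus $E_k$ and its derivatives are $O(\Lambda)$. This gives (9) with

$$e_k=E_k-E_k(0),\qquad c_k=\Lambda\sum_ia_i+\langle w_k,n\rangle+E_k(0).$$

Finally, $\langle u_k,\lambda^{*k}\rangle=0$. Therefore $\langle u_k,n\rangle=-\langle u_k,z_k\rangle$, and $h_k(0)=\langle u_k,\lambda^{*k}-1\rangle=O(s_k\|u_k\|)$. Hence

$$c_k-c_{k+1}=\langle u_k,z_k\rangle+O(s_k^2D_k).$$

For $k\ge tT$, both $n$ and $\lambda^{*k}$ tend uniformly to $1$, and (10) follows. $\square$

The term $e_k$ contains the part of the update that is not a backprojection. It may be of size $\Lambda$ on $X$, but it varies by only $O(\varepsilon\Lambda)$ across the object. The next step removes the factor $\Lambda$ from the bound on $w_k$ at times of order $T$.

**Proposition 4** *We have $\|W_k\|\le C$ and $c_k\ge-C$. If $V\in\mathcal C$ and $\langle V,P\rangle\ge\theta\rho$ on $X$ for some $\theta>0$, then uniformly for $0\le l\le k\le K$,*

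$$\tfrac12\|W_k-V\|^2-\tfrac12\|W_l-V\|^2\le\frac1T\sum_{j=l}^{k-1}\big(\Phi(V)-c_j\big)+o(1).\tag{13}$$

**Proof:** Since $b_V\ge\theta\rho$, the value $\Phi(V)$ is finite. Write $U_{b_V}=b_V+\sum_{[\alpha]<q}\gamma_\alpha\xi^\alpha$. Use (A$_q$) to choose $V_\alpha$ with $\langle V_\alpha,P(x)\rangle=x^\alpha+O(|x|^{q+1})$, and put

$$v=\varepsilon^{-q}V+\sum_{[\alpha]<q}\gamma_\alpha\varepsilon^{-[\alpha]}V_\alpha .$$

Then $\varepsilon^qv\to V$. On $\delta_\varepsilon^{-1}X$ we have $\varepsilon^{-[\alpha]}\langle V_\alpha,P(\delta_\varepsilon\xi)\rangle=\xi^\alpha+O(\varepsilon\rho(\xi))$. So $\langle v,P(\delta_\varepsilon\xi)\rangle$ converges locally uniformly to $U_{b_V}(\xi)$ and is at least $\theta\rho(\xi)/2-C$. By dominated convergence and (C$_q$),

$$\Psi:=\log\int_{\delta_\varepsilon^{-1}X}e^{-\langle v,P(\delta_\varepsilon\xi)-n\rangle}\,d\xi\ \to\ \int U_{b_V}\,d\sigma=\Phi(V).$$

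Jensen's inequality and (9) give

$$\Psi\ge\mathcal H(f^j)-\langle v,z_j\rangle\ge c_j+\langle w_j-v,z_j\rangle-C\Lambda s_j .$$

We also have $\|u_j-z_j\|\le Cs_j\|z_j\|$ and $\|w_j-v\|\le C\sqrt{T\Lambda}$. Expanding the square, we get

$$\tfrac12\|w_{j+1}-v\|^2-\tfrac12\|w_j-v\|^2\le\Psi-c_j+C\big(\Lambda s_j+\sqrt{T\Lambda}\,s_j\|z_j\|+D_j\big).$$

By (8) and (11), the error terms sum over $j\le K$ to $O(\varepsilon\Lambda^2T)=o(T)$. Dividing by $T$ proves (13) with $\varepsilon^qv$ in place of $V$ on the left.

For a fixed $f\in\mathcal M$, the inequality $\mathcal D(f,f^j)\ge0$, together with (6) and (9), gives $c_j\ge-C(1+\|W_j\|)$. Take $V=W^0$ and $l=0$. Then $M=\max_{k\le K}\|W_k\|$ satisfies $M^2\le C(1+M)$. This proves both bounds, and allows $\varepsilon^qv$ to be replaced by $V$. $\square$

**Theorem 1** *Assume (A$_q$), (B$_q$) and (C$_q$), and let $W(t)$ solve (7). Then $c(t)=\Phi(W(t))$ is finite, convex and nonincreasing for $t>0$. If $k\varepsilon^{2q}\to\tau\in(0,\infty)$, then*

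$$f^k\to g_\tau:=\exp\big(-U_{b_{W(\tau)}}\big)$$

*in $L^1(\mathbb R^m)$, and locally uniformly with all derivatives. If $c$ is differentiable at $\tau$, then also $kD_k\to-\tau c'(\tau)/2$.*

**Proof:** We pass to the limit in (13), in the spirit of the variational convergence of gradient flows [17].

*Compactness.* Apply (13) with $l=0$ and $V=\theta W^0$. Since $c_j\ge-C$,

$$\|W_k-\theta W^0\|^2\le\theta^2\|W^0\|^2+C_\theta\,k/T+o(1).$$

As $\theta>0$ is arbitrary, $\limsup_\varepsilon\max_{k\le tT}\|W_k\|\to0$ when $t\to0$.

Inequality (13) also gives $\sum_{j<K}c_j\le CT$. So for $0<t<\tau$, some $j\in[tT/4,tT/2]$ has $c_j\le C_t$. By (10) and the lower bound on $c_k$, the sum of the residuals from $j$ to $K-1$ is bounded. Monotonicity now gives

$$|c_k|\le C_t,\qquad D_k\le C_t/T\qquad(tT\le k\le K).\tag{14}$$

In this range the increments of $W_k$ and $c_k$ are $O(1/T)$. These estimates hold for every $\tau$. After passing to a subsequence, whenever $k/T\to t>0$ we therefore have

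$$W_k\rightharpoonup\overline W(t),\qquad\|W_k\|^2\to\|\overline W(t)\|^2+\nu(t),\qquad c_k\to\bar c(t).$$

Here $\overline W$, $\bar c$ and $\nu\ge0$ are locally Lipschitz on $(0,\infty)$, with $\overline W(0+)=0$ and $\nu(0+)=0$.

*Shape of the limit.* Let $k/T\to t>0$. For every bounded probability density $\mu$ on $X$, (12) and $\mathcal D(\mu,\lambda^k)\ge0$ give $\langle w_k,\mu^*\rangle\ge-C\Lambda$. Hence $\langle\overline W(t),P\rangle\ge0$ on $X$. Also $\langle w_k,n\rangle=-\sum_{j<k}\langle u_j,z_j\rangle=O(\Lambda)$, so $\langle\overline W(t),P_0\rangle=0$.

Expand $P(\delta_\varepsilon\xi)$ and $n$ in powers of $\varepsilon$ in (9). Since $W_k$ is bounded,

$$-\log f^k(\xi)=c_k+\sum_{0<[\alpha]\le q}\beta_\alpha(\xi^\alpha-m_\alpha)+o(1),\qquad\beta_\alpha=\varepsilon^{[\alpha]}\langle w_k,P_\alpha\rangle,$$

locally uniformly with all derivatives. The coefficients with $[\alpha]=q$ converge to those of $b_{\overline W(t)}$.

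For each $f\in\mathcal F$, the inequality $\mathcal D(f,f^k)\ge0$ bounds $\sum_{0<[\alpha]<q}\beta_\alpha\int\xi^\alpha d(f-\sigma)$ from below. By the interior point statement in Proposition 1, all $\beta_\alpha$ are bounded. Thus $\langle\overline W(t),P_\alpha\rangle=0$ for $[\alpha]<q$, and $\overline W(t)\in\mathcal C$.

Every limit point $U$ of $-\log f^k$ is therefore $b_{\overline W(t)}$ plus a lower-order polynomial. By (8) and (14), $\int\rho f^k$ is bounded, so no mass escapes and $\int e^{-U}=1$. Consequently

$$\bar c(t)=\int U\,d\sigma\ge\Phi(\overline W(t)).\tag{15}$$

*Identification.* The limit of (13) is, for $0<s<t$,

$$\tfrac12\|\overline W(t)-V\|^2-\tfrac12\|\overline W(s)-V\|^2+\tfrac12\big(\nu(t)-\nu(s)\big)\le\int_s^t\big(\Phi(V)-\bar c\big).\tag{16}$$

This extends to every $V$ with $\Phi(V)<\infty$: apply it to $(1-\theta)V+\theta W^0$, use convexity of $\Phi$, and let $\theta\to0$.

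Take $V=\overline W(s)$, divide by $t-s$, and let $t\downarrow s$. By (15), $\nu'\le0$ almost everywhere, so $\nu\equiv0$. The same choice now gives $\bar c(s)\le\Phi(\overline W(s))$ for every $s$, so (15) is an equality.

Differentiating (16) shows that $\overline W$ solves (7). Hence $\overline W=W$ and $\bar c=c$. By Proposition 1, equality in (15) forces $U=U_{b_{W(t)}}$. The limit does not depend on the subsequence, and convergence in $L^1$ follows from Scheffé's lemma.

*Residual.* By (10), $2\sum_{sT\le j<tT}D_j\to c(s)-c(t)$. Since $D_j$ is nonnegative and nonincreasing, $c$ is nonincreasing and convex. Comparing $D_k$ with its averages over short intervals on either side gives $TD_k\to-c'(\tau)/2$ at points of differentiability. $\square$

We record two consequences for later use. The first follows from (16) as $s\to0$. The second follows from the locally uniform convergence of $\log f^k$. For all $V$, all $f\in\mathcal M$ and all $t>0$,

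$$c(t)\le\Phi(V)+\frac{\|V\|^2}{2t},\qquad\mathcal D\big(f_\varepsilon^+,\lambda^{\lfloor tT\rfloor}\big)\to\mathcal D(f,g_t).\tag{17}$$

**Corollary 1** *Assume (A$_2$). Let $k\to\infty$ and $\|n-P(0)\|_\infty=o(k^{-1/2})$. Then $\lambda^k$, magnified by $k^{1/4}$, converges in $L^1$ to a centered Gaussian density, and $kD_k\to m/8$.*

**Proof:** Apply the isotropic case of Theorem 1 with $q=2$, $\varepsilon=k^{-1/4}$, and $\sigma$ the unit mass at $0$. Here $e^{-U_b}$ is a centered Gaussian, and $\Phi(sW)=\Phi(W)-\frac m2\log s$. So $s^{-1}W(s^2t)$ also solves (7). By uniqueness $W(t)=\sqrt t\,W(1)$, and $c(t)=c(1)-\frac m4\log t$. $\square$

The hypothesis holds for exact data from a point source at $0$. It also holds for exact data from any object of size $\varepsilon$ with mean $0$, as long as $k\varepsilon^4\to0$.

In one dimension the system enters the flow only through the unit of time.

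**Corollary 2** *In Theorem 1 let $m=1$ and $a_1=1$. Let $\widetilde P$ be the projection of $P_q$ onto $\mathcal C$, and put $I_q=\|\widetilde P\|^2$. Then $I_q>0$ and $b_{W(t)}=B(I_qt)\,\xi^q$, where $B$ is the gradient flow of $\beta\mapsto\varphi(\beta\xi^q)$ with $B(0)=0$.*

**Proof:** We have $\langle P_q-\widetilde P,V\rangle\le0$ for $V\in\mathcal C$, with equality at $V=\widetilde P$. Taking $V=W^0$ shows that $\widetilde P\ne0$.

The scalar flow $B$ is monotone and nonnegative, so $\dot B\ge0$. Put $W(t)=B(I_qt)\widetilde P/I_q$, so that $\langle W,P_q\rangle=B$ and $\dot W=\dot B\widetilde P$, with $B$ and $\dot B$ evaluated at $I_qt$. For $V\in\mathcal C$,

$$\Phi(V)-\Phi(W)\ge-\dot B\,\langle P_q,V-W\rangle\ge-\langle\dot W,V-W\rangle .$$

So this curve solves (7). $\square$

## III. $o(k^{-1})$ Plateaus

In this section the scaling is isotropic. Assume (B$_{q+2}$), which says that no nonzero, nonnegative polynomial of degree at most $q$ vanishes on the support of $\sigma$.

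Apply Proposition 1 with $q+2$ in place of $q$ and with $b=0$; it does not use (A$_q$) or (C$_q$). Since $e^{-U}$ is not integrable when $U$ has odd degree, there is a unique polynomial $U^*$ that minimizes $\int U\,d\sigma$ subject to $\deg U\le q$ and $\int e^{-U}=1$. We call

$$g^{(q)}=e^{-U^*}$$

the *maximum entropy closure* of order $q$. It depends only on the moments of $\sigma$ of degree at most $q$.

Every density $f$ with those moments satisfies $\mathcal H(f)=\int U^*d\sigma-\mathcal D(f,g^{(q)})$, and by (3) the supremum of these entropies is $\int U^*d\sigma$. So $g^{(q)}$ is the maximum entropy density whenever one exists. It need not exist [14], but $g^{(q)}$ is always the $L^1$ limit of the maximizing sequences.

**Theorem 2** *Let $q$ be even and assume (A$_q$) and (B$_{q+2}$). Suppose that*

$$k\varepsilon^{2q}\to\infty,\qquad k\varepsilon^{2q+4}\to0,\qquad\|n-\sigma_\varepsilon^*\|_\infty=o(k^{-1/2}).$$

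*Then $f^k\to g^{(q)}$ in $L^1(\mathbb R^m)$ and $kD_k\to0$.*

**Proof:** The hypotheses of Theorem 1 hold. Put $H^*=\int U^*d\sigma$. The part of $U^*$ of degree $q$ is a nonnegative form, possibly zero, so it equals $b_V$ for some $V\in\mathcal C$. Then $\Phi(V)\le H^*$, and (17) gives $\limsup_{t\to\infty}c(t)\le H^*$.

Fix $\eta>0$. By Proposition 1 there is $f\in\mathcal F$ that has the moments of $\sigma$ up to degree $q+1$ and satisfies

$$\mathcal D(f,g^{(q)})=H^*-\mathcal H(f)\le\eta .$$

By (4), $\mathcal D(f,g_t)=c(t)-\mathcal H(f)\le2\eta$ for a sufficiently large fixed $t$.

Because the moments agree up to degree $q+1$, we have $\|f_\varepsilon^*-\sigma_\varepsilon^*\|=O(\varepsilon^{q+2})$. Hence $k\,\mathcal D(n,f_\varepsilon^*)\to0$. Apply (5) with $l=\lfloor tT\rfloor=o(k)$ and use (17):

$$\mathcal D(f_\varepsilon^+,\lambda^k)+(k-l)D_k\le2\eta+o(1).$$

Thus $\limsup kD_k\le2\eta$. Since $f_\varepsilon^+/f_\varepsilon\to1$, two applications of Pinsker's inequality give $\limsup\|f^k-g^{(q)}\|_1\le4\sqrt\eta$. Now let $\eta\to0$. $\square$

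For example, throughout $\varepsilon^{-4}\ll k\ll\varepsilon^{-8}$ the limiting image of any object with nonsingular covariance is the Gaussian with the same mean and covariance. On this range $kD_k\to0$, although the image shows none of the internal structure of the object.

## IV. Resolution Thresholds

We say that the iterates $\lambda^k$ *resolve* $\sigma$ if the law of $x/\varepsilon$ under $\lambda^k$ converges weakly to $\sigma$.

**Proposition 5** *Assume (A$_q$), (B$_q$) and (C$_q$), with any weights as in Section II. If $k\varepsilon^{2q}\to\infty$, then $\int\xi^\alpha f^k\to m_\alpha$ whenever $[\alpha]\le q$.*

**Proof:** There are $f\in\mathcal M$ with $\|Z(f)\|$ arbitrarily small. To construct one, mollify $\sigma$ at a small scale. Then restore its lower-order moments by mixing in a small amount of finitely many fixed members of $\mathcal F$, which Proposition 1 allows.

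By (5) with $l=\lfloor T\rfloor$ and (17), $D_k\le\mathcal D(n,f_\varepsilon^*)+C_f/(k-l)$. Hence $\limsup TD_k\le C\|Z(f)\|^2$, and so $\|z_k\|=o(\varepsilon^q)$.

Let $W$ be given by (A$_q$) for $R=\pm x^\alpha$. Then

$$\int R\,d\lambda^k\le\langle W,\lambda^{*k}\rangle=\langle W,\sigma_\varepsilon^*\rangle+o(\varepsilon^q)=\int R\,d\sigma_\varepsilon+o(\varepsilon^q).$$

Divide by $\varepsilon^{[\alpha]}$ and use both signs. $\square$

**Theorem 3** *Let $\sigma$ consist of $r\ge2$ distinct point sources with positive weights on a line through the origin, in any dimension $m$. Let $\sigma_\varepsilon$ be $\sigma$ shrunk by the factor $\varepsilon$. Assume (A$_{2r}$) and $\|n-\sigma_\varepsilon^*\|_\infty=o(\varepsilon^{2r})$. Then the iterates $\lambda^k$ resolve $\sigma$ iff $k\varepsilon^{4r}\to\infty$.*

**Proof:** Write $x=(x_1,x')$ and place the sources at $(t_i,0)$, with $t_1<\cdots<t_r$. If $m=1$, omit $x'$ throughout. Use the weights $(1,r,\ldots,r)$ and $q=2r$. They give the same $\sigma_\varepsilon$, and $\rho=\xi_1^{2r}+|\xi'|^2$.

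A nonnegative polynomial of lower order is affine in $\xi'$, and hence independent of $\xi'$. Its degree in $\xi_1$ is less than $2r$, so it cannot have $r$ double zeros unless it vanishes identically. Thus (B$_q$) holds.

*Sufficiency.* If $k\varepsilon^{4r}\to\infty$, Proposition 5 gives

$$\int\Big(\prod_i(\xi_1-t_i)^2+|\xi'|^2\Big)f^k\,d\xi\to0 .$$

So the $f^k$ are tight, and every limit point is carried by the sources. Its weights are fixed by the moments of $\xi_1$ of degree less than $r$. Hence $f^k\to\sigma$ weakly. Since $x/\varepsilon=(\xi_1,\varepsilon^{r-1}\xi')$, the iterates resolve $\sigma$.

*Necessity.* Suppose that $k\le\tau T$ along a subsequence and that the iterates resolve $\sigma$. We construct a curve along which $\log\lambda^k$ has too many peaks.

Choose $v_0<t_1<v_1<\cdots<t_r<v_r$, and $d>0$ such that consecutive numbers in this list differ by at least $3d$. Put

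$$\eta=\min\Big\{\varepsilon,\ M\Big(\frac\Lambda{k+1}\Big)^{1/4}\Big\},\qquad Q_i=\{x:\ |x_1/\varepsilon-t_i|\le d,\ |x'|\le\eta\}.$$

For a sufficiently large constant $M$, resolution, (8) and Markov's inequality show that each $\lambda^k(Q_i)$ is bounded away from $0$. By (8) and Proposition 4,

$$\|w_k\|\,\eta^2\le C\Lambda,\qquad\|w_k\|\,\varepsilon^{2r}\le C.\tag{18}$$

Given points $x^{(i)}\in Q_i$, let $\Gamma(s)=(\varepsilon s,\gamma(s))$ be the curve through them for which $\gamma$ is a polynomial of degree at most $r-1$. On $J=[v_0-d,v_r+d]$ we have $\gamma=O(\eta)$, so $\Gamma(J)\subset X$ for small $\varepsilon$.

Insert (2) into (9) along $\Gamma$. Every monomial with $[\alpha]\le2r$, other than $x_1^{2r}$, becomes a polynomial in $s$ of degree at most $2r-1$. By (18), the term $x_1^{2r}$ contributes $O(1)$ and the Taylor remainder contributes $O(\Lambda\varepsilon^{1/r})$. The term $e_k$ contributes $O(\Lambda\varepsilon)$. Hence, uniformly in the chosen points,

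$$\log\lambda^k(\Gamma(s))=R(s)+O(1)\quad\text{on }J,\qquad\deg R\le2r-1.\tag{19}$$

Now draw the $x^{(i)}$ independently from $\lambda^k$ conditioned on $Q_i$. Independently draw $S_j$ uniformly from $[v_j-d,v_j+d]$. We claim that for all $i$ and $j$,

$$E\,\frac{\lambda^k(\Gamma(S_j))}{\lambda^k(x^{(i)})}\le C\,\lambda^k\{|x_1/\varepsilon-v_j|\le d\}\to0.\tag{20}$$

To see this, condition on the points other than $x^{(i)}$. The denominator cancels the density of $x^{(i)}$, leaving a bounded multiple of Lebesgue measure on $Q_i$. For fixed $x^{(i)}_1$ and $S_j=s$, the map from the remaining coordinates of $x^{(i)}$ to $\gamma(s)$ is a dilation followed by a translation. The dilation factor is a Lagrange interpolation coefficient, whose absolute value is bounded away from $0$. Change variables and integrate over $s$, and then over $x_1^{(i)}$, which ranges over an interval of length $2d\varepsilon$. This gives the inequality in (20). The limit follows from resolution.

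So there are realizations for which all the ratios in (20) tend to $0$. By (19), $R$ is then larger at each of the $r$ nodes $x_1^{(i)}/\varepsilon$ than at each of the $r+1$ interlacing nodes $S_j$. It is therefore nonconstant and has at least $2r-1$ critical points. This contradicts $\deg R\le2r-1$. $\square$

Suppose that $Y$ is finite and that $n$ is the normalized histogram of $N$ independent counts. The data error is of order $N^{-1/2}$ in probability, so Theorem 3 holds in probability when $N\varepsilon^{4r}\to\infty$. If instead $N\varepsilon^{4r}\to0$, then $N\mathcal D(\sigma_\varepsilon^*,f_\varepsilon^*)\to0$ for every $f\in\mathcal M$, by (2). No test can then distinguish the sources from the diffuse object $f_\varepsilon$; this is the usual moment matching bound [8, 9]. Thus the number of iterations that EM-ML needs has the same order as the number of counts that any method needs to make this distinction.

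The exponent depends on the geometry of the sources. Three collinear sources need $k\gg\varepsilon^{-12}$, whereas a triangle needs far fewer iterations.

**Corollary 3** *Let $m=2$, and let $\sigma$ consist of three noncollinear point sources with positive weights and mean $0$. Assume (A$_4$), isotropic scaling and exact data. Then the iterates resolve $\sigma$ iff $k\varepsilon^8\to\infty$.*

**Proof:** The zero set of a nonnegative quadratic is an affine subspace, so (B$_4$) holds. Let $\ell_1,\ell_2,\ell_3$ be the barycentric coordinates of the triangle. If $k\varepsilon^8\to\infty$, apply Proposition 5 to $\sum_{i<j}\ell_i^2\ell_j^2$, which vanishes only at the vertices. The second moments give tightness, and the first moments fix the weights.

Otherwise, pass to a subsequence in one of the following regimes:

- $k$ is bounded;
- $1\ll k\ll\varepsilon^{-4}$;
- $k\varepsilon^4$ or $k\varepsilon^8$ has a finite positive limit;
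- $\varepsilon^{-4}\ll k\ll\varepsilon^{-8}$.

In the first two regimes the mass within $O(\varepsilon)$ of the origin tends to $0$, by boundedness of $\lambda^k$ and by Corollary 1, respectively. In the last two, $f^k$ converges to a density, by Theorems 1 and 2. In no case is $\sigma$ resolved. $\square$

Finally, we compute when the image of a double source splits. For $\beta>0$, choose $\kappa(\beta)$ so that the probability density proportional to $\exp(\kappa\xi^2-\beta\xi^4)$ has variance $1$. Let $M_4(\beta)>1$ be its fourth moment, and define the absolute constants

$$\beta_*=\left(\frac{\Gamma(3/4)}{\Gamma(1/4)}\right)^2,\qquad\tau_*=\int_0^{\beta_*}\frac{d\beta}{M_4(\beta)-1},$$

where $\Gamma$ now denotes the gamma function.

**Corollary 4** *Let $m=1$ and assume (A$_4$). Let the object be two equal sources at $\pm\varepsilon$, with data error $o(\varepsilon^4)$. Let $k\varepsilon^8\to\tau\in(0,\infty)$, and let $M$ be a sufficiently large constant. Then, for small $\varepsilon$, the iterate $\lambda^k$ has exactly one local maximum in $(-M\varepsilon,M\varepsilon)$ if $\tau<\tau_*/I_4$, and exactly two if $\tau>\tau_*/I_4$.*

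**Proof:** By symmetry and uniqueness, $U_{\beta\xi^4}$ is even. Hence

$$\varphi(\beta\xi^4)=\min_\kappa\Big\{\beta-\kappa+\log\int e^{\kappa\xi^2-\beta\xi^4}d\xi\Big\}.$$

The minimum is attained at $\kappa(\beta)$, and its derivative in $\beta$ is $1-M_4(\beta)<0$. The flow in Corollary 2 is thus $\dot B=M_4(B)-1$, and it reaches $\beta_*$ at time $\tau_*$.

At $\kappa=0$ the variance is $\sqrt{\beta_*/\beta}$, and the variance increases with $\kappa$. So $\kappa(\beta)$ has the sign of $\beta-\beta_*$. The limit $g_\tau$ therefore has one maximum if $I_4\tau<\tau_*$ and two if $I_4\tau>\tau_*$. In both cases all its critical points are nondegenerate, and the conclusion follows from the convergence of derivatives in Theorem 1. $\square$
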